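# Reordering Is Enough: Temporal Perturbation Matches Value Perturbation on Window Statistics up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local differential privacy in the temporal setting (TLDP) hides exchanges of values at most $k$ timestamps apart, so a time series can be protected by reordering it instead of adding noise. How much accuracy is lost by releasing only true values has remained unknown. We consider any bounded statistic determined by the last $w$ values and the multiset of earlier ones. We prove that every online TLDP mechanism estimating such a statistic, including every value-perturbation mechanism, can be converted into an online reordering with no missing, repeated or empty value. On every input, the long-run error at most doubles, up to an arbitrarily small additive term. The conversion spends an additional privacy budget $(\epsilon,\delta)$ with $\delta>0$ and adds a delay of $(k+w)/\epsilon$ times polylogarithmic factors. On infinite value domains, the factor two is optimal, $\delta>0$ is necessary, and the delay is optimal up to polylogarithmic factors when $w=O(k)$ and $\delta$ is small. For running totals of values in $[0,1]$ and fixed privacy parameters, the error falls from $\Omega(k)$, which every value-independent reordering incurs, to $O(\log^{3/2}k)$. The conversion takes exponential time, and we show that no black-box conversion takes polynomial time.**

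***Index Terms*—Differential privacy; temporal perturbation; time series; lossless release**

## I. Introduction

Time series from meters, wearables and phones reveal when things happened in a person's life. Adding noise protects them, but many recipients cannot accept readings that were never measured. Ye et al. [1] therefore proposed to perturb the order of the values, and introduced TLDP as the corresponding privacy notion. Their case rests on accuracy: most analyses act on time windows, and a local reordering should disturb a window less than noise does.

The evidence in [1] is experimental, and the competitor is independent noise on each value. That competitor is weak. The user's device sees the whole series and can run any private algorithm tailored to the analysis. The real question is whether a reordering can compete with the *best* such algorithm. The following examples show what this requires.

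Example I: (*Metering*) A utility needs every reading exactly once, and also needs accurate consumption totals over every tariff period.

Example II: (*Cardiac Monitoring*) A clinician needs true heart rates, and also their variability, which depends on consecutive readings and is distorted by blind shuffling.

Example III: (*Trajectories*) An analyst needs true locations, in an order that still forms a feasible route.

In this paper, we show that reordering can compete on all analyses of this kind. Take any online TLDP mechanism that estimates a bounded statistic of the last $w$ values and the multiset of earlier ones. Our **Anchor mechanism** releases a rearrangement of the true series, and the analyst evaluates the statistic directly on it. The long-run error is at most twice that of the given mechanism, plus an arbitrarily small term. The price is an extra budget $(\epsilon,\delta)$ and an extra delay $\tilde O((k+w)/\epsilon)$. These bounds depend on neither the value domain, which may be multivariate, nor the length of the series. The result concerns achievable accuracy, as the mechanism is not computationally efficient. Our contributions are as follows.

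- We prove this conversion theorem (Theorem 4.7 and Corollary 4.8). It also preserves, with high probability on each interval, public window constraints that the true series satisfies.
- We prove a private selection theorem for paths in layered graphs of bounded degree (Theorem 4.1). The number of layers it needs is essentially doubly logarithmic in the number of states, which makes the delay nearly linear.
- We determine the optimal error for running totals, $\Theta(\log^{3/2}k)$ for fixed $\epsilon<1$ and small fixed $\delta$. We also give lower bounds on the delay, the error factor and the running time of a conversion.

Section II defines the problem. Section III presents a baseline and its limitation. Section IV constructs and analyzes the Anchor mechanism. Section V gives the application and the lower bounds. Section VI reviews related work, and Section VII concludes.

## II. Preliminaries and Problem Definition

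### A. Preliminary: Differential Privacy

Random variables $U,U'$ are *$(\epsilon,\delta)$-close* if $\Pr(U\in E)\le e^\epsilon\Pr(U'\in E)+\delta$ for every event $E$, and likewise with $U,U'$ exchanged. We use the following standard facts [3]. The inequality extends to expectations of $[0,1]$-valued functions. Closeness survives post-processing, and its parameters add over independent coordinates. For $\epsilon>0$, the ends of a chain of $n$ close pairs are $(n\epsilon,\delta_n)$-close, where

$$\delta_n=\delta\,\frac{e^{n\epsilon}-1}{e^\epsilon-1}.\tag{1}$$

### B. Problem Definition: Lossless Release under TLDP

A time series is an infinite sequence $S=(S_1,S_2,\dots)$ over a value domain. All spaces are standard Borel and all functions are measurable.

**Definition 2.1 (TLDP [1], [2]).** Two series are *neighbors* if one arises from the other by exchanging $S_i$ and $S_j$ with $1\le j-i\le k$. A mechanism is *$(\epsilon,\delta)$-TLDP* if its entire outputs on any two neighbors are $(\epsilon,\delta)$-close.

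An exchange alters two values. Hence every value-perturbation mechanism that is $\epsilon/2$-private for the change of one value is $(\epsilon,0)$-TLDP [1, Theorem 2.3].

A mechanism has *lag* $D$ if it produces its $t$-th output having read only $S_1,\dots,S_{t+D}$. It is *lossless* if its output is $R=S\circ\rho$ for a random bijection $\rho$ of the positive integers. After $D$ warm-up timestamps, such a mechanism emits one true value per timestamp, so the missing, repetition and empty costs of [1] vanish. It is *oblivious* if the law of $\rho$ does not depend on $S$.

### C. Cost (Utility) of Released Time Series

Fix an analysis window length $w\ge0$.

**Definition 2.2 (View).** The *view* $V_t(S)$ consists of the multiset $\{S_1,\dots,S_{t-w}\}$ and the tuple $(S_{t-w+1},\dots,S_t)$, with nonpositive indices omitted. A *window statistic* $f_t(S)$ is any function of $V_t(S)$ with values in a metric space.

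Frequency counts, running totals, moving averages, moving quantiles and windowed autocorrelations are window statistics. Finitely many statistics can be combined into one by taking the maximum of their rescaled metrics. For estimates $Y=(Y_1,Y_2,\dots)$ and $p\ge1$, the long-run error on $S$ is

$$\mathrm{Err}_p(Y;S)=\limsup_{n\to\infty}\Big(\frac1n\sum_{t\le n}\mathbb E\,\mathrm{dist}(Y_t,f_t(S))^p\Big)^{1/p}.$$

For a released series $R$, the estimates are $f(R)=(f_1(R),f_2(R),\dots)$.

We prove the conversion for general costs. Let $\mathcal M$ be a mechanism with outputs $Y_1,Y_2,\dots$. A *cost function* $c_t(v,y)\in[0,1]$ measures how poorly a view $v$ agrees with an output $y$. We abbreviate $c_t(R)=c_t(V_t(R),Y_t)$. The goal is a lossless release whose cost is almost no larger than that of the true series.

## III. Baseline Approach

### A. Jitter Mechanism

The baseline perturbs timestamps independently and sorts them, as in stop-and-go mixes [4], using truncated Laplace noise [5]. Given $0<\epsilon\le1$ and $0<\delta\le1/2$, put

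$$b=4k/\epsilon,\qquad A=k+b\ln(1/\delta),\qquad W=\lceil2A\rceil+k.$$

Draw independent $\xi_i$ with density proportional to $e^{-|x|/b}$ on $(-A,A)$. Let $\sigma(i)$ be the rank of the key $i+\xi_i$, and output $Q=S\circ\sigma^{-1}$.

**Lemma 3.1.** Almost surely, $|\sigma(i)-i|\le W-k$ for all $i$. For every transposition $s=(i\ j)$ with $|i-j|\le k$, the permutations $\sigma\circ s$ and $\sigma$ are $(\epsilon/2,\delta)$-close.

*Proof.* Indices at distance at least $2A$ keep their order, which gives the first claim. The permutation $\sigma\circ s$ ranks independent keys with the same laws as before, except that two laws are shifted by at most $k$. Such a shift changes the density by a factor of at most $e^{\epsilon/4}$ on the common support. The mass outside it is at most $\frac12e^{-(A-k)/b}=\delta/2$. Add the parameters of the two coordinates. ∎

### B. Cost Analysis

Like the mechanisms of [1] and [2], this baseline chooses positions without looking at the values. That is costly. Write $P_t(S)=S_1+\dots+S_t$.

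**Theorem 3.2.** Consider an oblivious lossless $(\epsilon,\delta)$-TLDP mechanism on the domain $[0,1]$. For every $t\ge k$, if $S$ consists of $t$ ones followed by zeros, then

$$\mathbb E\,|P_t(R)-P_t(S)|\ge \frac{k(1-\delta)}{1+e^\epsilon}.$$

*Proof.* Let $p_i$ be the probability that item $i$ is placed among the first $t$ positions. TLDP on a series of distinct values gives $p_i\le e^\epsilon p_{i+k}+\delta$. The error $X$ equals the number of items $i\le t$ placed after $t$. It also equals the number of items $i>t$ placed by $t$. Hence

$$(1+e^\epsilon)\,\mathbb EX\ge\sum_{t-k<i\le t}(1-p_i+e^\epsilon p_{i+k})\ge k(1-\delta).\qquad∎$$

## IV. Anchor Mechanism

### A. Motivation

Both $Y$ and the jittered series $Q$ can be published, and $S$ is a local rearrangement of $Q$. For a finite series processed offline, we could therefore release the local rearrangement of $Q$ that agrees best with $Y$. This is the familiar consistency step [6], [7].

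Online, the choice must be made before later costs are known. Two cheap rearrangements may run side by side for longer than any lookahead, until one of them becomes expensive. Changing to the other may then spoil on the order of $W+w$ timestamps. Restarting periodically bounds the average excess cost by $\eta$, but with a lag of order $(W+w)/\eta$.

We instead consult the private order once per block to choose an *anchor*. This is an intermediate state that can be reached cheaply from the true past and leads cheaply to the true future. Consecutive anchors are then joined by a cheap route through the true series. A route at least as cheap can be found from the anchors, $Y$ and $Q$ alone.

The difficulty is that there are exponentially many states. The usual analysis of the exponential mechanism [8] pays for the logarithm of their number, which is at least of order $W$. The next subsection avoids this payment.

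### B. Private Anchor Selection

A *layered system* consists of finite sets $X_{-m},\dots,X_m$ and step costs $a_i:X_{i-1}\times X_i\to[0,\infty]$ for $-m<i\le m$. Each $X_i$ has at most $N$ elements and carries an undirected graph of maximum degree at most $\Delta$, where $N\ge3$ and $\Delta\ge1$.

A *path* is a sequence $\tau=(\tau_{-m},\dots,\tau_m)$, with $\tau_i\in X_i$, whose total cost $a(\tau)$ is finite. Two paths are *adjacent* if they differ in exactly one layer, and there by an edge of its graph.

Let $d^-(x,z)$ be the least cost of going from $x\in X_{-m}$ to $z\in X_0$. Let $d^+(z,y)$ be the least cost of going from $z$ to $y\in X_m$. We assume, for some $H>0$, that $d^-,d^+\le H$ everywhere and that $a(\tau)\le2H$ for every path. The *regret* of $z$ is

$$r(z,\tau)=d^-(\tau_{-m},z)+d^+(z,\tau_m)-a(\tau)\in[-2H,2H].$$

For $0<\kappa\le1$ and $0<\eta\le1/2$, set

$$q=\Big\lceil\log_2\frac{8\ln N}{\eta^2}\Big\rceil,\quad \gamma=\frac{\eta^2}{625q},\quad \theta=\frac{\kappa}{2\ln(\Delta/\gamma)},\quad m=q\Big\lceil\frac2\theta\Big\rceil.\tag{2}$$

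Since $\theta\le1$, we have $m\theta\le3q$.

**Theorem 4.1 (Anchor Selection).** For every layered system as above with $m$ given by (2), there is a randomized map from paths $\tau$ to elements $Z\in X_0$ such that

1. its outputs on adjacent paths are $(\kappa,0)$-close, and
2. $\mathbb E\,r(Z,\tau)\le\eta H$ for every path $\tau$.

The proof is by duality. Fix an arbitrary distribution $\mu$ on paths. For a distribution $\lambda$ on the support of $\mu$, with layer marginals $\lambda_i$, define

$$F(\lambda)=\mathrm{KL}(\lambda\|\mu)+\theta\sum_{i=-m}^m\mathrm{Ent}(\lambda_i),$$

where $\mathrm{Ent}$ is Shannon entropy in nats. By compactness, $F$ has a minimizer $\nu$. We show that $\nu$ is nearly a reweighting of $\mu$ that privacy allows, and that under $\nu$ a single anchor has small expected regret.

Call a function $g\ge0$ on paths *smooth* if $g(\tau)\le e^{\kappa/2}g(\tau')$ for all adjacent $\tau,\tau'$. When $\mathbb E_\mu g>0$, let $\mu^g$ be the distribution proportional to $\mu g$.

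**Lemma 4.2.** There is a smooth $g$ with $\mathbb E_\mu g>0$ such that $\nu$ and $\mu^g$ have total variation distance at most $3\eta/25$.

*Proof.* Let $K_i$ be the Markov kernel on $X_i$ that moves to each graph neighbor with probability $1/\Delta$ and otherwise stays. Define the distribution

$$\psi_i=(1-\gamma)\sum_{n\ge0}\gamma^n\nu_iK_i^n=(1-\gamma)\nu_i+\gamma\psi_iK_i.$$

Then $\psi_i\ge(1-\gamma)\nu_i$, and $\psi_i(x')\ge(\gamma/\Delta)\psi_i(x)$ along every edge. Thus $g(\tau)=\prod_i\psi_i(\tau_i)^\theta$ is smooth by the choice of $\theta$. It is positive on the support of $\nu$, so $\Phi=\mathbb E_\mu g>0$.

For every $\lambda$ supported within the support of $\mu^g$, expanding $\ln g$ gives

$$F(\lambda)+\theta\sum_i\mathrm{KL}(\lambda_i\|\psi_i)=\mathrm{KL}(\lambda\|\mu^g)-\ln\Phi.$$

Taking $\lambda=\mu^g$ shows that $-\ln\Phi\ge F(\mu^g)\ge F(\nu)$. Taking $\lambda=\nu$ then yields

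$$\mathrm{KL}(\nu\|\mu^g)\le\theta\sum_i\mathrm{KL}(\nu_i\|\psi_i)\le\theta(2m+1)\ln\frac1{1-\gamma}\le18q\gamma.$$

By Pinsker's inequality, the distance is at most $\sqrt{9q\gamma}=3\eta/25$. ∎

**Lemma 4.3.** Some $z\in X_0$ satisfies $\mathbb E_{\tau\sim\nu}\,r(z,\tau)\le\eta H/2$.

*Proof.* Let $\tau\sim\nu$, and let $B$ be any finitely valued random variable on the same probability space. The average of $F$ over the conditional laws of $\tau$ given $B$ equals

$$F(\nu)+I(B;\tau)-\theta\sum_iI(B;\tau_i),$$

where $I$ denotes mutual information. Since $\nu$ minimizes $F$,

$$\theta\sum_iI(B;\tau_i)\le I(B;\tau).\tag{3}$$

For $0\le j\le m$, call a random sequence $(\zeta_0,\dots,\zeta_j)$ a *$j$-chain* if $\zeta_0\sim\nu_0$ and each pair $(\zeta_{i-1},\zeta_i)$ has the law of $(\tau_{i-1},\tau_i)$. Let $J_j$ be the minimum of $I(\zeta_0;\zeta_j)$ over $j$-chains. It is attained by compactness, and $J_0\le\ln N$.

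Couple an optimal $j$-chain with $\tau$ so that $\zeta_j=\tau_j$ and the two sequences are conditionally independent given this common element. Then $I(\zeta_0;\tau)=J_j$. For $j<i\le m$, the sequence $(\zeta_0,\dots,\zeta_j,\tau_{j+1},\dots,\tau_i)$ is an $i$-chain, so

$$J_i\le I(\zeta_0;\tau_i)\le J_j.$$

In particular, $J_j$ is nonincreasing. Put $n=\lceil2/\theta\rceil$. If $j+n\le m$, then (3) with $B=\zeta_0$ gives

$$J_j\ge\theta\sum_{i=j+1}^{j+n}J_i\ge2J_{j+n}.$$

Since $m=qn$, it follows that $J_m\le2^{-q}\ln N\le\eta^2/8$.

By Pinsker's inequality, the endpoints of an optimal $m$-chain have a joint law within total variation $\eta/4$ of $\nu_0\otimes\nu_m$. Let $Z\sim\nu_0$ be independent of $\tau$. Since $0\le d^+\le H$,

$$\mathbb E\,d^+(Z,\tau_m)\le\mathbb E\,d^+(\zeta_0,\zeta_m)+\frac{\eta H}4\le\sum_{i=1}^m\mathbb E\,a_i(\tau_{i-1},\tau_i)+\frac{\eta H}4.$$

The last step holds because the chain is itself a route from $\zeta_0$ to $\zeta_m$, and its steps have the same laws as those of $\tau$.

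The same argument on layers $0,-1,\dots,-m$ bounds $\mathbb E\,d^-(\tau_{-m},Z)$ by the expected cost of the other half of $\tau$, plus $\eta H/4$. Adding the two bounds gives $\mathbb E\,r(Z,\tau)\le\eta H/2$. By independence, some value of $Z$ achieves this bound. ∎

*Proof of Theorem 4.1.* Let $\mathcal G$ be the set of families $(g_z)_{z\in X_0}$ of smooth functions with $\sum_{z,\tau}g_z(\tau)=1$. It is a nonempty compact polytope. Consider the bilinear payoff

$$\sum_\tau\mu(\tau)\sum_zg_z(\tau)\big(r(z,\tau)-\eta H\big).$$

For any $\mu$, Lemmas 4.2 and 4.3 supply $g$ and $z$ with

$$\mathbb E_{\mu^g}\,r(z,\tau)\le\frac{\eta H}2+4H\cdot\frac{3\eta}{25}<\eta H.$$

Take $g_z$ to be the normalized $g$, and all other members of the family to be zero. The payoff is then negative. Since the set of distributions $\mu$ is compact, the minimax theorem gives a single family in $\mathcal G$ such that

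$$\sum_zg_z(\tau)\big(r(z,\tau)-\eta H\big)<0\quad\text{for every path }\tau.\tag{4}$$

In particular, $\sum_zg_z(\tau)>0$. Output $z$ with probability $g_z(\tau)/\sum_{z'}g_{z'}(\tau)$. Between adjacent paths, the numerator and denominator each change by a factor of at most $e^{\kappa/2}$. This proves the first property, and (4) proves the second. ∎

The family can be found by a finite linear program. We always take its lexicographically first optimal solution, which depends measurably on the costs.

### C. Perturbation Protocol

We call positions in $Q$ *labels*. An *ordering* is a bijection $\pi$ of the positive integers with $|\pi(t)-t|\le W$ for all $t$. It represents the series $Q\circ\pi$. The permutation $\sigma$ is an ordering, and it represents $S$.

The *state* of $\pi$ at time $t$ is the view $V_t(\pi)$ of its label sequence. It assigns each label a status: past, future, or one of the $w$ window places. Two distinct states at time $t$ are joined by an edge if they differ by exchanging two labels. Put $u=2W+w$.

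**Lemma 4.4.**

(a) At each time there are at most $N=(w+2)^u$ states, and their graph has degree at most $\Delta=u^2$.

(b) Suppose $\pi$ and $\pi\circ(i\ j)$ are orderings, with $i<j$. Their states are equal at all times outside $[i,j+w-1]$, and equal or joined by an edge at times inside it.

(c) Suppose $V_t(\pi)=V_t(\pi')$. Following $\pi$ up to time $t$ and $\pi'$ afterwards gives an ordering. It has the states of $\pi$ up to time $t$ and those of $\pi'$ from time $t$ on.

(d) If $t-s\ge u$, any state at time $s$ and any state at time $t$ belong to a common ordering.

*Proof.* (a) Labels at most $t-w-W$ are always past, and labels above $t+W$ are always future. At most $u$ labels remain, each with at most $w+2$ possible statuses. An edge must exchange two of these labels.

(b) The two states differ by exchanging $\pi(i)$ and $\pi(j)$. Both labels are future if $t<i$, and both are past if $t\ge j+w$.

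(c) The two orderings use the same set of labels up to time $t$, and they agree on the window ending at $t$.

(d) Let $\pi$ and $\pi'$ realize the two states, and put $t'=t-w\ge s+2W$. Then

$$\pi([1,s])\subseteq[1,s+W]\subseteq[1,t'-W]\subseteq\pi'([1,t']).$$

Follow $\pi$ up to $s$ and $\pi'$ after $t'$. In between, list $\pi'([1,t'])\setminus\pi([1,s])$ in increasing order. This is a bijection with the required states, so it remains to bound its displacement.

The list starts with $W$ labels that are at most $s+W$. It continues with the labels in $(s+W,t'-W]$, each at its own position. It ends with $W$ labels above $t'-W$.

For $n\le W$, let $\ell$ be the $n$-th smallest label in the list, placed at $s+n$. We have $\ell\le s+W$. Also, $\pi$ places at least $n$ labels not exceeding $\ell$ after time $s$, so $s+n\le\ell+W$. Similarly, let $\ell'$ be the $n$-th largest label, placed at $t'-n+1$. We have $\ell'>t'-W$. Also, $\pi'$ places at least $n$ labels no smaller than $\ell'$ by time $t'$, so $\ell'\le t'-n+1+W$. All displacements are therefore at most $W$. ∎

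Take $m$ from (2), with these $N,\Delta$ and with $\kappa=\epsilon/4$. Set

$$h=\max\{k+w,\lceil u/m\rceil\},\qquad H=mh\ge u.\tag{5}$$

Fix $Y$ and $Q$. For states $x,y$ at times $s<t$, let $d(x,y)$ be the minimum of $\sum_{s<i\le t}c_i(Q\circ\pi)$ over orderings through both, or $\infty$ if there is none. It depends only on $Y_1,\dots,Y_t$ and $Q_1,\dots,Q_{t+W}$. By Lemma 4.4(c),

$$d(x,y)=\min_z\{d(x,z)+d(z,y)\},\tag{6}$$

where $z$ ranges over the states at any fixed intermediate time.

*Block* $j\ge1$ is the interval $((2j-2)H,2jH]$. Its layered system has as $X_i$ the states at time $(2j-1)H+ih$, with step costs $d$. Every path costs at most $2H$. By (6) and Lemma 4.4(d), the functions $d^\pm$ coincide with $d$ and are at most $H$. Hence Theorem 4.1 applies.

*Segment* $j$ is the set of positive timestamps in $((2j-3)H,(2j-1)H]$. It ends at the middle of block $j$. Algorithm 1 releases one segment per block.

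**Algorithm 1: Anchor mechanism**

*Input:* series $S$, mechanism $\mathcal M$, costs $c_t$, parameters $k,w,\epsilon,\delta,\eta$.
*Output:* released series $R$.

1. Run $\mathcal M$ and the Jitter mechanism on $S$ with independent coins, obtaining $Y$, $Q$ and $\sigma$ incrementally.
2. Let $Z_0$ be the empty state at time $0$.
3. For $j=1,2,\dots$:
   - Wait for $Y_1,\dots,Y_{2jH}$ and $Q_1,\dots,Q_{2jH+W}$, and build the layered system of block $j$ from them.
   - Let $\tau^j$ be the path formed by the states of $\sigma$. Apply Theorem 4.1 to $\tau^j$ with fresh coins to draw the anchor $Z_j$.
   - Find an ordering $\pi$ attaining $d(Z_{j-1},Z_j)$, breaking ties by a fixed rule.
   - Set $R_t=Q_{\pi(t)}$ for all $t$ in segment $j$.

### D. Privacy Analysis

**Theorem 4.5.** If $\mathcal M$ is $(\epsilon_0,\delta_0)$-TLDP, then the pair $(Y,R)$ is $(\epsilon_0+\epsilon,\delta_0+\delta)$-TLDP.

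*Proof.* Fix an event $E$ and neighbors $S$ and $S'=S\circ s$, where $s$ is a transposition. Let $G(y,Q,\pi)$ be the probability that Steps 2 and 3 produce $(y,R)\in E$ when they are given $Y=y$, the series $Q$, and an arbitrary ordering $\pi$ in place of $\sigma$.

By Lemma 3.1, $\sigma\circ s$ is an ordering. By Lemma 4.4(b) and $h\ge k+w$, its states differ from those of $\sigma$ at no more than one multiple of $h$, and there by an edge. That time is a layer of at most two blocks. For fixed $y$ and $Q$, the layered systems are fixed, the anchors are drawn independently, and $R$ is a function of the anchors. Therefore

$$G(y,Q,\sigma)\le e^{\epsilon/2}\,G(y,Q,\sigma\circ s).$$

Define $\varphi(y,\pi)=\min\{1,e^{\epsilon/2}G(y,S'\circ\pi^{-1},\pi)\}$. Since $S'\circ(\sigma\circ s)^{-1}=S\circ\sigma^{-1}$,

$$\begin{aligned}\Pr\nolimits_S(E)&\le\mathbb E\,\varphi(\mathcal M(S),\sigma\circ s)\\&\le e^{\epsilon_0+\epsilon/2}\,\mathbb E\,\varphi(\mathcal M(S'),\sigma)+\delta_0+\delta\\&\le e^{\epsilon_0+\epsilon}\Pr\nolimits_{S'}(E)+\delta_0+\delta.\end{aligned}$$

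The middle step uses Lemma 3.1 and the independence of $\mathcal M$ and $\sigma$. ∎

### E. Cost Analysis

For a finite interval $T$ of timestamps, let $T^+$ be the set of positive timestamps within distance $3H$ of $T$.

**Theorem 4.6.** Algorithm 1 is lossless and moves no value by more than $2W$ positions. If $\mathcal M$ has lag $D_0$, it has lag $D_0+4H$. For every $S$ and $T$,

$$\mathbb E\Big[\sum_{t\in T}c_t(R)\,\Big|\,Y\Big]\le\sum_{t\in T^+}\big(c_t(S)+\eta\big).\tag{7}$$

*Proof.* By Lemma 4.4(d), consecutive anchors can always be joined. By Lemma 4.4(c), the chosen segments concatenate to an injection $\pi$ with displacement at most $W$, and every finite prefix of $\pi$ extends to an ordering. Each label $\ell$ is therefore used by time $\ell+W$, so $\pi$ is an ordering. Thus $R=S\circ\sigma^{-1}\circ\pi$ is lossless, with displacement at most $2W$.

The value $Q_\ell$ is known by time $\ell+W$. Segment $j$ can therefore be computed by time $2jH+\max\{D_0,2W\}$. Its timestamps exceed $(2j-3)H$, and $2W\le H$. This gives the lag.

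Now condition on $Y$ and $\sigma$, and put $U_j=V_{2jH}(\sigma)$. The ordering $\sigma$ passes through $\tau^j$ and represents $S$, so $a(\tau^j)$ is at most the cost of $S$ on block $j$. Theorem 4.1 gives

$$\mathbb E\,[d(U_{j-1},Z_j)+d(Z_j,U_j)]\le\sum_{t\in\text{block }j}c_t(S)+\eta H.\tag{8}$$

By (6), the cost of $R$ on segment $j$ is

$$d(Z_{j-1},Z_j)\le d(Z_{j-1},U_{j-1})+d(U_{j-1},Z_j),$$

where the first term on the right is absent for $j=1$.

Suppose $T$ meets segments $j_1,\dots,j_2$. Costs are nonnegative, so the expected cost on $T$ is at most the sum of (8) over blocks $\max\{1,j_1-1\},\dots,j_2$. These blocks are disjoint, lie in $T^+$, and have $2H$ timestamps each. Averaging over $\sigma$ proves (7). ∎

### F. Overall Guarantee

Equation (2) gives $m=O(\epsilon^{-1}\log^2(u/\eta))$, and (5) gives $H\le m(k+w)+u+m$. Together with Theorems 4.5 and 4.6, this proves the main result.

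**Theorem 4.7 (Conversion).** Let $k\ge1$, $w\ge0$, $0<\epsilon\le1$ and $0<\delta,\eta\le1/2$. There is an integer

$$H=O\Big(\frac k\epsilon\log\frac1\delta+\frac{k+w}{\epsilon}\log^2\frac{(k+w)\log(2/\delta)}{\epsilon\eta}\Big),$$

with an absolute implied constant, such that the following holds. For every value domain, every $(\epsilon_0,\delta_0)$-TLDP mechanism $\mathcal M$ with lag $D_0$, and all cost functions with values in $[0,1]$, there is a lossless $(\epsilon_0+\epsilon,\delta_0+\delta)$-TLDP mechanism with lag $D_0+4H$ that satisfies (7) for every series and every finite interval.

**Corollary 4.8.** Suppose the outputs $Y_t$ of $\mathcal M$ estimate a window statistic $f_t$. Either of the following guarantees can be obtained in Theorem 4.7.

(a) Suppose the metric has diameter at most $1$, and fix $p\ge1$. Then for every $S$,

$$\mathrm{Err}_p(f(R);S)\le2\,\mathrm{Err}_p(Y;S)+\eta^{1/p}.$$

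(b) Fix $\alpha\ge0$ and a public set of *legal* views at each time. Let $S$ be any series whose views are legal, and let $T$ be any finite interval. Then all views of $R$ on $T$ are legal and $\max_{t\in T}\mathrm{dist}(f_t(R),f_t(S))\le2\alpha$, except with probability at most

$$\Pr\Big(\max_{t\in T^+}\mathrm{dist}(Y_t,f_t(S))>\alpha\Big)+\eta|T^+|.$$

*Proof.* For (a), take $c_t(R)=\mathrm{dist}(f_t(R),Y_t)^p$ and apply (7) with $T=[1,n]$. As $n\to\infty$, the long-run $L_p$ distance between $f(R)$ and $Y$ is at most $(\mathrm{Err}_p(Y;S)^p+\eta)^{1/p}$. The triangle inequality and Minkowski's inequality give the claim.

For (b), let $c_t(R)=1$ if $V_t(R)$ is illegal or $\mathrm{dist}(f_t(R),Y_t)>\alpha$, and let $c_t(R)=0$ otherwise. Condition on a $Y$ that is $\alpha$-accurate throughout $T^+$. Then $S$ has zero cost there. By (7) and Markov's inequality, $R$ has zero cost on $T$ except with probability $\eta|T^+|$. Apply the triangle inequality. ∎

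The corollary assumes no linearity, continuity or sensitivity bound for the statistic. Privacy holds on all series, legal or not.

## V. Analytical Evaluation

### A. Frequency Counting and Moving Average

The two tasks that motivate the cost model of [1] reduce to running totals. A frequency count is a running total of indicators, and a moving average of length $n$ is $(P_t-P_{t-n})/n$.

**Theorem 5.1.** Fix $0<\epsilon<1$ and $0<\delta\le1/2$, and let $k\ge2$. On the domain $[0,1]$, there is a lossless $(\epsilon,\delta)$-TLDP mechanism with lag $O(k\log^2k)$ such that

$$\mathbb E\max_{t\in T}|P_t(R)-P_t(S)|=O(\log^{3/2}k)$$

for every $S$ and every interval $T$ of $k$ timestamps. If $\delta$ is below an absolute constant, every $(\epsilon,\delta)$-TLDP estimator of running totals, lossless or not, has error $\Omega(\log^{3/2}k)$ for some $S$ and $T$. Implied constants depend on $\epsilon$ and $\delta$.

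*Proof.* We use a blocked form of the binary tree mechanism [9], [10]. Let $\ell=\lceil\log_2k\rceil$. Consider the totals $P_t$ at multiples of $2^\ell$, and the sums over all dyadic intervals shorter than $2^\ell$. An exchange changes at most $2\ell+1$ of these numbers, each by at most $1$. Independent Gaussian noise of variance $O(\log k)$ therefore makes them $(\epsilon/2,\delta/2)$-TLDP [3].

Each $P_t$ is a sum of at most $\ell+1$ of these numbers, all known at time $t$. This gives estimates $Y_t$ with lag zero and centered Gaussian errors of variance $O(\log^2k)$.

Apply Corollary 4.8(b) with the remaining budget, $w=0$, $\eta=k^{-3}$ and $\alpha=C\log^{3/2}k$. Then $H$ and $|T^+|$ are $O(k\log^2k)$. For large enough $C$, a union bound makes the failure probability $O(1/k)$. The error never exceeds $2W=O(k)$, so the upper bound follows.

For the lower bound, map $x\in\{0,1\}^k$ to the series

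$$(x_1,\dots,x_k,\,1-x_1,\dots,1-x_k,\,0,0,\dots).$$

Flipping one bit of $x$ produces a neighboring series. A TLDP estimator thus releases all prefix sums of $x$ with $(\epsilon,\delta)$-differential privacy. Bairaktari, Dahl and Larsen [11, Theorem 1] prove that, for fixed $\epsilon<1$ and $\delta$ below an absolute constant, every such release has worst-case expected maximum error $\Omega(\log^{3/2}k)$. ∎

By Theorem 3.2, this is an exponential improvement over every oblivious lossless mechanism.

The upper bound is not confined to linear statistics. For example, take $w=k$ and $f_t(S)=\sum_{t-k<i<t}S_iS_{i+1}$. An exchange changes at most four products, so noisy dyadic sums of the products estimate $f_t$ with Gaussian error of variance $O(\log^2k)$. The error of $f_t(R)$ never exceeds $k$, and the same proof gives $O(\log^{3/2}k)$.

### B. Necessity of the Delay

**Theorem 5.2.** On an infinite domain, a lossless $(\epsilon,\delta)$-TLDP mechanism with $\epsilon>0$ and lag $D$ must have $\delta>0$ and

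$$D\ge\frac k{2\epsilon}\ln\Big(1+\frac\epsilon{2\delta}\Big)-k.$$

*Proof.* This is a standard group-privacy argument. Take a series of distinct values. The first $D+1$ outputs come from the first $2D+1$ inputs, so one of these inputs appears among them with probability at least $1/2$. With $n=\lceil(2D+1)/k\rceil$ exchanges, we can move it beyond timestamp $2D+1$, where this probability is zero. Hence $\delta_n\ge1/2$ in (1). Rearranging, with $e^\epsilon-1\ge\epsilon$, gives the claim. ∎

Thus the lag in Theorem 4.7 is optimal up to polylogarithmic factors when, for example, $w=O(k)$, $D_0=0$, $\epsilon_0=\epsilon$ and $\delta_0=\delta\le\epsilon/1000$.

The same argument rules out $\delta=0$ for every online mechanism that releases some values and releases only values it has already read. The pure guarantees stated in [1], which are derived from ratios of individual dispatching probabilities, therefore do not hold for the entire output in the sense of Definition 2.1. We have not used them.

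### C. Necessity of the Factor Two

Let the domain be the positive integers, with $w=1$ and $f_t(S)=S_t$. Put distinct values at distance $1$, and add a point $*$ at distance $1/2$ from all of them. The estimate $Y_t=*$ is $(0,0)$-TLDP and has $\mathrm{Err}_1=1/2$.

**Theorem 5.3.** For this statistic and $k\ge2$, every lossless $(\epsilon,\delta)$-TLDP mechanism has $\mathrm{Err}_1(f(R);S)\ge1-\delta-e^\epsilon/(k-1)$ on some series $S$.

*Proof.* Obtain $S$ by shuffling $(1,2,3,\dots)$ uniformly and independently within consecutive groups of $k$. Let $t\ne t'$ lie in one group. Exchanging them preserves the law of $S$, so

$$\Pr(R_t=S_t)\le e^\epsilon\Pr(R_t=S_{t'})+\delta.$$

Summing over $t'$ gives $\Pr(R_t=S_t)\le\delta+e^\epsilon/(k-1)$. The reverse Fatou lemma then yields a fixed series with the stated error. ∎

Letting $k\to\infty$ and $\delta,\eta\to0$ shows that the constant $2$ in Corollary 4.8(a) cannot be lowered.

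### D. Necessity of Superpolynomial Time

**Theorem 5.4.** Let $w=k$, let $\epsilon>0$, and let the domain be infinite. Consider an algorithm that accesses cost functions of the view only by evaluating them, at most $L$ times before it releases $R_k$. Suppose that it is $(\epsilon,\delta)$-TLDP for all cost functions. Suppose also that $\Pr(c_k(R)=0)\ge1/2$ whenever the input has zero cost at all times. Then

$$L+1\ge\frac14\Big(\frac{k}{2e^\epsilon}\Big)^n$$

for every positive integer $n\le k/4$ with $\delta_n\le1/4$.

*Proof.* Fix a series $S$ of distinct values. Exchange positions $1,\dots,n$ with distinct positions in $(n,k]$. This can be done in at least $(k/2)^n$ ways, giving series $S'$ with distinct views at time $k$.

For each $S'$, let $c_k$ be $0$ on $V_k(S')$ and $1$ elsewhere, and let all other costs be $0$. With these costs and input $S'$, the algorithm releases the view $V_k(S')$ with probability at least $1/2$. By (1), it does so on input $S$ with probability at least $e^{-n\epsilon}/4$.

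Now fix the coins and run the algorithm on $S$ with $c_k\equiv1$. It evaluates at most $L$ views at time $k$ and releases one. If $V_k(S')$ is not among these, the run with the costs of $S'$ is identical up to the release of $R_k$, and does not release $V_k(S')$. The probabilities above therefore sum to at most $L+1$. ∎

With a trivial $\mathcal M$ and small $\eta$, guarantee (7) implies the accuracy hypothesis of this theorem. For fixed $\epsilon$ and $\delta=1/k$, a black-box conversion thus needs $k^{\Omega(\log k)}$ evaluations.

## VI. Related Work

**Temporal Perturbation.** Ye et al. [1] introduced TLDP and the Threshold mechanism. Stateful Switch [2] adopted the approximate form of the definition and used two-way switches to avoid missing values. Later mechanisms target particular tasks, including anomaly detection [12] and trajectories [13]. Meehan et al. [14] study private shuffling with the Mallows model, and Goldberg et al. [15] study privacy through random posting delays. To our knowledge, none of these works compares reordering with the best private mechanism for a given analysis.

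**Consistency and Continual Release.** Fitting a feasible dataset to noisy answers goes back to Barak et al. [6] and Hay et al. [7]. The factor two from the triangle inequality is standard in that setting. Bun et al. [16] continually release synthetic longitudinal data for specific query classes, and Li et al. [17] use delay to improve noisy stream release. Our contribution is to carry out the fitting online, over permutations of the true values, for arbitrary bounded costs and with nearly optimal lag. The counting mechanism and the counting lower bound in Section V-A are due to [9], [10] and [11].

**Techniques.** Linear programming duality has been used to characterize pure private learning [18]. The functional $F$ has the form found in the entropy formulation of Brascamp–Lieb inequalities [19]. Deducing structure by conditioning the minimizer of an entropy functional is also the strategy of [20]. We have not seen Theorem 4.1 in earlier work.

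## VII. Conclusion

This paper shows that releasing only true values costs at most a factor of two in long-run error, up to an arbitrarily small additive term, for every bounded window statistic. The comparison is with any online TLDP mechanism, at the price of an additional $(\epsilon,\delta)$ budget and a nearly linear delay. To achieve this, a reordering must look at the values it moves.

Two limitations remain. First, the privacy guarantee is exactly TLDP, so an adversary who knows that a series is increasing can still sort any lossless release. Second, the general conversion is inefficient. Finding polynomial-time anchor selection for structured statistics, beginning with running totals, is the natural next problem.
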